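\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{stmaryrd,booktabs}
\usepackage{fullpage}
\usepackage{natbib}

\title{Surrogate regret bounds for multilabel performance metrics\\ without error accumulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\assert}[1]{\llbracket #1 \rrbracket}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\miss}{\mathrm{miss}}
\newcommand{\Dec}{\mathrm{Dec}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\II}{\mathrm{II}}
\newcommand{\III}{\mathrm{III}}
\newcommand{\IV}{\mathrm{IV}}
\newcommand{\lo}{\mathrm{low}}
\newcommand{\md}{\mathrm{mid}}
\newcommand{\hi}{\mathrm{high}}
\newcommand{\argmax}{\operatornamewithlimits{argmax}}

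\begin{document}

\maketitle

\begin{abstract}
We study the prediction of $m$ dependent binary labels by reduction to binary class probability estimation, when the performance metric is chosen only after training. For a single label, the regret under every cost-sensitive or linear-fractional metric is bounded by a multiple of the square root of the surrogate regret. For $m$ labels, classifier chains give such a bound with an additional factor between $\sqrt m$ and $m$, because the errors of the binary estimators accumulate. We show that this factor can be replaced by an absolute constant. Our reduction runs in time polynomial in $m$, trains $O(\log m)$ binary estimators in sequence with any strongly proper composite loss, and returns a sampler for the joint conditional distribution of the labels. Its error in total variation is at most a constant, independent of $m$, times the square root of the average binary regret. This gives regret bounds that hold simultaneously for all bounded instance-wise metrics (including the F-measure and the Jaccard similarity), for cost-sensitive multiclass classification, and for linear-fractional metrics. We also prove that the number of rounds has the optimal order. Any reduction with $T$ rounds, however much it computes, loses a factor of roughly $m^{1/(2T)}$.
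\end{abstract}

\section{Introduction}
\label{sec:introduction}

A classifier is often evaluated by a metric different from the loss it was trained with. For binary classification, \citet{KD15} explained why this does little harm. If a function $f$ is learned with a $\lambda$-strongly proper composite loss $\ell$, then for every linear-fractional metric $\Psi$, a suitable threshold turns $f$ into a classifier $h$ with
\begin{equation}
\label{eq:binary}
\Reg_\Psi(h) \le C\sqrt{\frac{2}{\lambda}}\sqrt{\Reg_\ell(f)},
\end{equation}
where $C$ does not depend on $f$ or $\ell$. The metric plays no role in learning $f$, so one function serves all metrics and all misclassification costs.

In this paper we ask whether such a guarantee survives when the output is a vector of $m$ labels. \citet{KD15} treat micro- and macro-averaged metrics, for which the marginal probabilities of the labels suffice. Metrics computed separately on each instance, such as the F-measure, the Jaccard similarity or the subset accuracy, depend on the joint distribution of the labels. To serve all bounded metrics of this kind, one has to estimate a distribution on $2^m$ outcomes in total variation. Since any finite output can be written in bits, the same problem arises in multiclass classification, structured prediction and sequence generation.

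The standard solution is a classifier chain, or autoregressive model, which predicts each label from the preceding ones. Its errors accumulate. In terms of the average regret of the binary estimators, the bound acquires a factor $\sqrt m$ for the logistic loss and a factor $m$ for the squared-error loss. Thus each binary problem must be solved more accurately as the output gets longer.

We prove that error accumulation can be avoided. There is a polynomial-time reduction to binary problems for which (\ref{eq:binary}) holds up to an absolute constant, for every $m$, every data distribution, and all metrics at once. Nothing is assumed about how the errors are spread over the binary problems. In particular, a small constant fraction of the binary predictions may be arbitrary.

The reduction works in $O(\log m)$ rounds, and the training examples of a round depend on the functions learned before it. We show that this is necessary: a constant factor requires $\Omega(\log m)$ rounds. If the binary problems are fixed in advance, no choice of them improves on the classifier chain with logistic loss by more than a logarithmic factor.

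Our aim is to determine which regret bounds are possible. The constants are large, and we do not propose the reduction as a practical algorithm. As with any reduction, the guarantee is relative to the regret attained on the induced problems, which may be hard for a particular learner.

\subsection{Related work}

For multiclass metrics defined on the confusion matrix, \citet{Narasimhan15} bound the regret by the $L_1$ error of the class probability estimates. This is the quantity we control. Probabilistic classifier chains \citep{DCH10}, conditional probability trees \citep{CPT09} and probabilistic label trees \citep{PLT20} multiply binary estimates along a path, and their error bounds grow with its length. The same effect is known in imitation learning \citep{RB10}. The horizon-independent bounds of \citet{FBM24} go through the logarithmic loss of the whole sequence, which is the sum of the per-step losses, not their average. \citet{Rohatgi25} prove that next-token objectives amplify misspecification error.

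Some reductions have bounds independent of the number of classes, but for narrower tasks. Error-correcting tournaments \citep{ECT09} find the most probable class, and are also trained in rounds. Probabilistic output codes \citep{LB05} estimate the probability of an individual class at a cost linear in the number of classes, here $2^m$. \citet{Langford10} asked for the same guarantee in logarithmic time. We do not address that question, since our running time is polynomial, not linear, in $m$. Accuracy on individual classes is also too weak for our purpose: two distributions with disjoint supports can differ by only $2^{1-m}$ on every class.

Another line of work designs a surrogate for a single metric. \citet{ZRA20} reduce the instance-wise F-measure to $m^2+1$ binary problems and bound its regret through the sum of their regrets. \citet{Zhang26a,Zhang26b} shows that a calibrated convex surrogate needs dimension of order $m^2$ for the F-measure and $2^m$ for the Jaccard similarity. These bounds do not conflict with our result, because our estimators, like those in a chain, take additional arguments besides the instance.

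Our construction uses several known ideas. We isolate outputs by hashing \citep{VV86}, with a hash length matched to the probability of the output \citep{IL90}, and recover them with an output code \citep{DB95}. The length is found by binary search with lies \citep{Rivest80}, in its weighted-median form \citep{EKS16}. Improving a generative model by repeated discrimination is due to \citet{Tu07}, \citet{GE18} and \citet{CN19}, among others, and \citet{Zhong19} use multiplicative weights to obtain pointwise coverage. The last correction is noise-contrastive estimation \citep{GH10} followed by rejection sampling \citep{Azadi19}. Our lower bound hides the size of a random support, as do lower bounds for conditional sampling \citep{ACK15}. To our knowledge, neither a total variation bound independent of $m$ nor the number of rounds it requires was known.

\subsection{Outline}
Section \ref{sec:setting} defines metrics and reductions. Section \ref{sec:main} states the regret bounds, and Section \ref{sec:proof} constructs and analyzes the reduction. The lower bound is proved in Section \ref{sec:lower}. Section \ref{sec:summary} concludes.

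\section{Problem setting}
\label{sec:setting}

\subsection{Multilabel classification}

Examples $(x,y)\in X\times\{0,1\}^m$, $m\ge2$, are drawn from an arbitrary distribution, and $p_x$ denotes the conditional distribution of $y$ given $x$. A \emph{classifier} is a map $h\colon X\to\A$ into a finite set of predictions, typically $\A=\{0,1\}^m$. All functions of $x$ are assumed measurable. A \emph{performance metric} is a ratio
\begin{equation}
\label{eq:metric}
\Psi(h)=\frac{\E[g_1(x,y,h(x))]}{\E[g_2(x,y,h(x))]},
\end{equation}
where $g_1,g_2$ are bounded and the denominator is at least some $\gamma>0$ for all $h$. We write $\Psi^*=\sup_h\Psi(h)$ and $\Reg_\Psi(h)=\Psi^*-\Psi(h)$.

When $g_2=1$, the metric is \emph{instance-wise}, and $g_1$ can be any bounded score. Taking $g_1,g_2$ affine in the numbers of false positives and false negatives gives the binary and the micro-averaged linear-fractional metrics. A macro-averaged metric is a mean of $m$ metrics of the form (\ref{eq:metric}), which can be optimized separately.

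Let $u_\theta=g_1-\theta g_2$. Let $D$ be the smallest number such that, for all $x$ and $a,a'\in\A$, the values of the function $y\mapsto u_{\Psi^*}(x,y,a)-u_{\Psi^*}(x,y,a')$ lie in an interval of length $D$. The constant of the metric is
\[
C=D/\gamma .
\]
For a binary linear-fractional metric, it coincides with the constant in (\ref{eq:binary}). Table \ref{tbl:metrics} gives further examples.

\begin{table}[h]
\begin{center}
\begin{tabular}{lccc}
\toprule
metric & $g_1$ & $g_2$ & bound on $C$\\
\midrule
Instance-wise F-measure & $2|y\wedge a|/(|y|+|a|)$ & $1$ & $2$\\
Instance-wise Jaccard similarity & $|y\wedge a|/|y\vee a|$ & $1$ & $2$\\
Any instance-wise score & values in $[0,1]$ & $1$ & $2$\\
Cost-sensitive choice of $a\in\{1,\ldots,m\}$ & $-y_a$ & $1$ & $2$\\
Micro-averaged F-measure & $2|y\wedge a|/m$ & $(|y|+|a|)/m$ & $2/P$\\
\bottomrule
\end{tabular}
\end{center}
\caption{Examples of metrics. Here $|y|$ is the number of ones in $y$, $0/0=1$, and $P=\E|y|/m$.}
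\label{tbl:metrics}
\end{table}

\subsection{Strongly proper composite losses}

Let $\ell(z,f)$ be a loss for a binary target $z\in\{0,1\}$. We use one property of a \emph{$\lambda$-strongly proper composite} loss with link $\psi$ \citep{Agarwal14}. A prediction $f$ determines a probability estimate $\psi^{-1}(f)\in[0,1]$, and if $\Pr(z=1)=\mu$, then
\begin{equation}
\label{eq:proper}
\E[\ell(z,f)]-\inf_{f'}\E[\ell(z,f')]\ge\frac\lambda2\left(\mu-\psi^{-1}(f)\right)^2 .
\end{equation}
The squared-error loss $(z-f)^2$ has $\lambda=2$. The logistic and exponential losses have $\lambda=4$.

\subsection{Reductions to binary problems}

A \emph{reduction with $T$ rounds} learns functions $f_1,\ldots,f_T$ in this order. In round $t$, a randomized procedure converts an example $(x,y)$ into a binary example $((x,v),z)$, where the additional feature $v$ belongs to a finite set. The procedure may evaluate $f_1,\ldots,f_{t-1}$, and has no other information about the data distribution. A binary learner then returns a function $f_t(x,v)$, about which nothing is assumed. After the last round, a \emph{sampler} uses the learned functions to draw a label vector for a given $x$. We denote its output distribution by $q_x$.

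Let $\Reg^t_\ell$ be the expected loss of $f_t$ on the binary examples of round $t$, minus the infimum of this loss over all functions. The distribution of these examples is fixed before $f_t$ is learned, so this is an ordinary surrogate regret. The \emph{average regret} of $f=(f_1,\ldots,f_T)$ is
\[
\Reg_\ell(f)=\sum_{t=1}^Tw_t\,\Reg^t_\ell ,
\]
where the weights $w_t\ge0$ are fixed by the reduction and sum to one. In particular, $\Reg_\ell(f)\le\max_t\Reg^t_\ell$. Any number of independently trained estimators count as one round, since the index of a randomly chosen estimator can be included in $v$. The regret of the round is then their average regret.

For a fixed $x$, we write
\[
b_t(v)=\psi^{-1}(f_t(x,v)),\qquad \mu_t(v)=\Pr(z=1\mid x,v),\qquad e_t=\E\left[(b_t(v)-\mu_t(v))^2\mid x\right],
\]
and $e=\sum_tw_te_t$. By (\ref{eq:proper}),
\begin{equation}
\label{eq:e}
\E_x[e]\le\frac2\lambda\,\Reg_\ell(f).
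\end{equation}
We measure the error of the sampler by the total variation distance $\TV(p,q)=\frac12\sum_y|p(y)-q(y)|$.

The \emph{classifier chain} is a reduction with one round. It draws $i\in\{1,\ldots,m\}$ uniformly and sets $v=(y_1,\ldots,y_{i-1})$ and $z=y_i$. Its sampler generates the labels from left to right. Couple this process with $y\sim p_x$ so that the two agree as long as possible. The first disagreement occurs at position $i$ with probability at most $\E|(b_1-\mu_1)(y_1,\ldots,y_{i-1})|$, and hence
\begin{equation}
\label{eq:chain}
\TV(p_x,q_x)\le m\sqrt{e_1}.
\end{equation}
The order $m$ is attained when $y$ is deterministic and each estimate is off by $1/m$. For the logistic loss, the expected Kullback-Leibler divergence of the chain is $m\,\Reg_\ell(f)$, and Pinsker's inequality gives $\E_x[\TV(p_x,q_x)]\le\sqrt{m}\sqrt{2/\lambda}\sqrt{\Reg_\ell(f)}$.

\section{Main result}
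\label{sec:main}

All our upper bounds follow from a reduction whose error does not grow with $m$. In running times, evaluating a learned function or tossing a biased coin counts as one operation.

\begin{lemma}
\label{lemma:main}
For every $m\ge2$ there is a reduction with $O(\log m)$ rounds such that for every data distribution, every $\lambda$-strongly proper composite loss $\ell$, and all functions $f$,
\[
\E_x\left[\TV(p_x,q_x)\right]\le600\sqrt{\frac2\lambda}\sqrt{\Reg_\ell(f)} .
\]
Converting an example and drawing a sample from $q_x$ both take expected time polynomial in $m$, for all $f$ and $x$.
\end{lemma}

The proof is given in Section \ref{sec:proof}. Given the sampler and a metric of the form (\ref{eq:metric}), define the classifiers
\[
h_{f,\theta}(x)=\argmax_{a\in\A}\;\E_{y\sim q_x}\left[u_\theta(x,y,a)\right],\qquad\theta\in\mathbb R,
\]
with ties broken in a fixed order. The scalar $\theta$ takes the place of the threshold in binary classification. For an instance-wise metric, $h_{f,\theta}$ does not depend on $\theta$.

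\begin{theorem}
\label{thm:main}
For the reduction of Lemma \ref{lemma:main}, simultaneously for all metrics of the form (\ref{eq:metric}),
\[
\inf_\theta\Reg_\Psi(h_{f,\theta})\le600\,C\sqrt{\frac2\lambda}\sqrt{\Reg_\ell(f)} .
\]
\end{theorem}

\begin{proof}
We linearize the metric as in \citet{PUG14} and \citet{KD15}. Let $u=u_{\Psi^*}$ and $U(h)=\E[u(x,y,h(x))]$. Then
\[
U(h)=-\E[g_2(x,y,h(x))]\,\Reg_\Psi(h).
\]
Since $g_2$ is bounded, $\sup_hU(h)=0$. The supremum is attained by the classifier $h^*$ that maximizes $\E_{y\sim p_x}[u(x,y,a)]$ at each $x$. Hence $\Reg_\Psi(h)\le(U(h^*)-U(h))/\gamma$ for every $h$.

Take $h=h_{f,\Psi^*}$ and let $d_x(y)=u(x,y,h^*(x))-u(x,y,h(x))$. By the definition of $h$, the mean of $d_x$ under $q_x$ is at most zero. The values of $d_x$ lie in an interval of length $D$, so its mean under $p_x$ is at most $D\,\TV(p_x,q_x)$. Averaging over $x$ gives $\Reg_\Psi(h)\le C\,\E_x[\TV(p_x,q_x)]$, and Lemma \ref{lemma:main} finishes the proof.
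\end{proof}

Theorem \ref{thm:main} extends the two-step procedure of binary classification to arbitrary finite outputs:
\begin{enumerate}
\item Learn $f$ by minimizing a binary surrogate loss in each round, without reference to any metric.
\item Given a metric, predict with $h_{f,\theta}$, tuning the single parameter $\theta$ if the metric is not instance-wise.
\end{enumerate}
The theorem also covers cost-sensitive classification with $m$ classes and observed cost vectors in $[0,1]^m$. It suffices to round each cost to a random bit $y_a$ with the same mean and use the fourth row of Table \ref{tbl:metrics}. The resulting bound depends neither on the number of classes nor on the sum of the costs.

The expectation defining $h_{f,\theta}$ can be replaced by an average over $N$ draws from $q_x$. By the maximal form of Hoeffding's inequality, the mean of $d_x$ under $q_x$ is then at most $D\sqrt{\ln|\A|/(2N)}$ in expectation, so the bound grows by $C\sqrt{\ln|\A|/(2N)}$. The cost of the maximization over $a$ depends on the metric. It is polynomial for the F-measure \citep{Waegeman14}. For the Jaccard similarity, the problem is NP-hard but has a polynomial-time approximation scheme \citep{Chierichetti10}.

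\section{Proof of Lemma \ref{lemma:main}}
\label{sec:proof}

We fix $x$ and drop it from the notation. For a distribution $q$ and a number $K$, let
\[
\miss_K(q)=\sum_yp(y)\assert{p(y)>Kq(y)},
\]
where $\assert{\cdot}$ is the indicator function. This is the probability of the outputs that $q$ underestimates by a factor larger than $K$.

The reduction has four stages. Stage I builds a sampler that misses little mass for a value of $K$ polynomial in $m$ (Proposition \ref{prop:one}). Stage II brings $K$ down to $60$ (Proposition \ref{prop:two}). In both stages, we show that an output is missed only if a constant fraction of the predictions concerning it have constant error. This is why the errors do not accumulate. Stage III corrects the remaining factor with one estimator, and Stage IV provides a fallback for rejection sampling.

Each stage has weight $1/4$, divided equally among its rounds. We number the rounds from $1$ within each stage and write $e_\I,\ldots,e_\IV$ for the averages of $e_t$ over the stages. Thus
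\[
e_\I+e_\II+e_\III+e_\IV=4e .
\]

\paragraph{Stage I: recovering an output from its hash.}
A hash with slightly more than $\log_2(1/p(y))$ bits usually separates $y$ from almost all competing mass. If $y$ can be recovered from such a hash, then decoding a random string produces $y$ with probability of order $p(y)$. The right length is unknown and depends on $y$, so each output searches for its own.

We use a standard fact from coding theory \citep{Forney66,GI05}. There is a code $c\colon\{0,1\}^m\to\{0,1\}^n$ with $n=O(m)$, and a decoder that returns $y$ from any word differing from $c(y)$ in at most $n/5$ positions. Construction, encoding and decoding take polynomial time. On other words, we let the decoder return an arbitrary fixed result.

Let $J=m+5$ and $T_1=\lceil7\log_2J\rceil$. For a binary $J\times m$ matrix $H$, let $H_jy$ be the first $j$ bits of $Hy$, computed modulo $2$. The stage has $T_1$ rounds, with features $v=(H,j,s,i)$, where $1\le j\le J$, $s\in\{0,1\}^j$ and $1\le i\le n$. Define $\Dec_t(H,j,s)$ as the result of decoding the word
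\[
\big(\assert{b_t(H,j,s,i)\ge1/2}\big)_{i=1}^n .
\]
The \emph{search} for a pair $(y,H)$ keeps a weight for each length $1,\ldots,J$, initially equal to $1$. Its step $t$ is as follows.
\begin{enumerate}
\item Let $j_t$ be the smallest weighted median. Each of the sets $\{j\le j_t\}$ and $\{j\ge j_t\}$ then has at least half of the total weight.
\item The step \emph{succeeds} if $\Dec_t(H,j_t,H_{j_t}y)=y$, and \emph{fails} otherwise.
\item After a success, halve the weights of all $j\ge j_t$. After a failure, halve the weights of all $j\le j_t$.
\end{enumerate}
The length $j_t=j_t(y,H)$ depends only on the estimators $b_1,\ldots,b_{t-1}$. To convert $y$ in round $t$, draw $H$ and $i$ uniformly and output
\begin{equation}
\label{eq:example}
v=(H,\,j_t,\,H_{j_t}y,\,i),\qquad z=c_i(y).
\end{equation}
The stage ends with a sampler $q_1$. With probability $1/2$, it returns a uniformly random label vector. Otherwise, it draws $H$, $t$, $j$, and then $s\in\{0,1\}^j$ uniformly, and returns $\Dec_t(H,j,s)$.

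\begin{proposition}
\label{prop:one}
Let $M=512\,T_1J$. Then $\miss_M(q_1)\le300\,e_\I$.
\end{proposition}

\begin{proof}
Let $e(y,H)$ be the average of $(b_t(v)-\mu_t(v))^2$ over $t$ and $i$, with $v$ as in (\ref{eq:example}). Then $e_\I=\sum_yp(y)\,\E_H[e(y,H)]$. By Markov's inequality, it suffices to show that $p(y)>Mq_1(y)$ implies $\E_H[e(y,H)]\ge1/300$.

Fix such a $y$. Since $q_1(y)\ge2^{-m-1}$, we have $p(y)\ge2^{-m}$. Let $j^*=\lceil\log_2(32/p(y))\rceil$, so that $1\le j^*\le J$ and
\[
p(y)/64\le2^{-j^*}\le p(y)/32 .
\]
Say that $H$ \emph{finds} $y$ if some step of the search for $(y,H)$ succeeds with $j_t\le j^*$. Given such an $H$, the decoding branch of the sampler returns $y$ with probability at least $2^{-j^*}/(T_1J)$. Therefore
\[
q_1(y)\ge\Pr(H\text{ finds }y)\,\frac{p(y)}{128\,T_1J},
\]
and our assumption on $y$ gives $\Pr(H\text{ finds }y)<1/4$.

Say that $H$ \emph{isolates} $y$ if
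\[
\sum_{y'\ne y}p(y')\assert{H_{j^*}y'=H_{j^*}y}\le p(y)/7 .
\]
The left-hand side has expectation at most $2^{-j^*}\le p(y)/32$, so $H$ isolates $y$ with probability at least $25/32>3/4$. Thus, with probability at least $1/2$, the matrix $H$ isolates $y$ but does not find it. Fix such an $H$.

Let $F$ be the number of failed steps with $j_t\ge j^*$. As $H$ does not find $y$, these are the only steps that halve the weight of $j^*$. Every step multiplies the total weight by at most $3/4$. Hence $2^{-F}\le J(3/4)^{T_1}$, and
\[
F\ge T_1\left(\log_2\tfrac43-\tfrac17\right)\ge T_1/4 .
\]

Consider one of these steps, and let $j=j_t(y,H)$. Given the feature $v=(H,j,H_jy,i)$ in round $t$, the label vector is distributed according to $p$ conditioned on the set
\[
\{y'\colon j_t(y',H)=j,\;H_jy'=H_jy\}.
\]
This set contains $y$. Since $j\ge j^*$, its other elements have total probability at most $p(y)/7$. So $y$ has conditional probability at least $7/8$, and $|\mu_t(v)-c_i(y)|\le1/8$ for every $i$. On the other hand, decoding failed, so $|b_t(v)-c_i(y)|\ge1/2$ for more than $n/5$ indices $i$. For these indices, $|b_t(v)-\mu_t(v)|\ge3/8$. Altogether,
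\[
\E_H[e(y,H)]\ge\frac12\cdot\frac14\cdot\frac15\cdot\frac9{64}>\frac1{300}.\qedhere
\]
\end{proof}

\paragraph{Stage II: removing spurious outputs.}
Most hashes decoded by $q_1$ may never occur in training, so most of its samples may be unrelated to $p$. The second stage moves mass away from them. It has $T_2=\lceil4\log_2M\rceil$ rounds and starts from $q_1$. In round $t$, we output $(v,z)=(y,1)$ with probability $1/2$. Otherwise, we draw $y'\sim q_t$ and output $(y',0)$. With $\delta_t=b_t-\mu_t$, this gives
\[
\mu_t(y)=\frac{p(y)}{p(y)+q_t(y)},\qquad e_t=\sum_y\frac{p(y)+q_t(y)}2\,\delta_t(y)^2 .
\]
We then double the weight of each output in $G_t=\{y\colon b_t(y)\ge7/8\}$:
\[
q_{t+1}(y)=\frac{2^{\assert{y\in G_t}}\,q_t(y)}{Z_t},\qquad Z_t=1+q_t(G_t).
\]
The stage ends with the mixture $\bar q=\frac1{T_2}\sum_{t=1}^{T_2}q_t$.

To sample from $q_t$, repeatedly draw $y\sim q_1$ and accept it with probability $2^{-|\{t'<t\colon y\notin G_{t'}\}|}$. For $t\le T_2$, the expected number of trials is at most $2^{T_2-1}\le M^4$. This is where Stage I is needed: starting from the uniform distribution, we would have to take $M$ exponential in $m$.

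\begin{proposition}
\label{prop:two}
We have $\miss_{60}(\bar q)\le\miss_M(q_1)+27000\,e_\II$.
\end{proposition}

\begin{proof}
We may assume $e_\II\le1/27000$. We first bound the normalizing constants. If $y\in G_t$ and $|\delta_t(y)|\le1/16$, then $\mu_t(y)\ge13/16$, that is, $q_t(y)\le\frac3{13}p(y)$. The outputs with $|\delta_t(y)|>1/16$ have $q_t$-probability at most $512\,e_t$. So $Z_t\le1+\frac3{13}+512\,e_t$, and the inequality of arithmetic and geometric means gives
\begin{equation}
\label{eq:Z}
\prod_{t=1}^{T_2}Z_t\le\left(1+\frac3{13}+\frac{512}{27000}\right)^{T_2}\le\left(\frac54\right)^{T_2}\le2^{T_2/3}.
\end{equation}

Now take any $y$ with
\begin{equation}
\label{eq:good}
0<p(y)\le Mq_1(y)\qquad\text{and}\qquad\frac1{T_2}\sum_{t=1}^{T_2}\delta_t(y)^2\le\frac1{1536}.
\end{equation}
By Markov's inequality, the outputs violating (\ref{eq:good}) have $p$-probability at most $\miss_M(q_1)+3072\,e_\II$. It remains to show that (\ref{eq:good}) implies $\bar q(y)\ge p(y)/60$.

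Call round $t$ \emph{low} if $q_t(y)\le p(y)/15$. In a low round, $\mu_t(y)\ge15/16$. If moreover $y\notin G_t$, then $\delta_t(y)^2>1/256$. By (\ref{eq:good}), there are at most $T_2/6$ low rounds with $y\notin G_t$.

To count the other low rounds, let $t$ be the last low round, if there is one, and let $N$ be the number of rounds $t'<t$ with $y\in G_{t'}$. All normalizing constants are at least $1$, so (\ref{eq:Z}) gives
\[
\frac{p(y)}{15}\ge q_t(y)\ge\frac{p(y)}M\,2^{N-T_2/3}.
\]
The number of low rounds in which $y$ is doubled is therefore at most $N+1\le\log_2M+T_2/3\le T_2/4+T_2/3$.

In total, at most a fraction $\frac16+\frac14+\frac13=\frac34$ of the rounds are low. Hence $\bar q(y)\ge\frac14\cdot\frac{p(y)}{15}$.
\end{proof}

\paragraph{Stages III and IV: the final sampler.}
Stage III has one round. It outputs $(y,1)$ with probability $1/61$, and otherwise $(y',0)$ with $y'\sim\bar q$. Its conditional probability is $\mu(y)=p(y)/(p(y)+60\,\bar q(y))$, and we denote the learned estimate by $b(y)$. Stage IV is a classifier chain.

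Let $\alpha(s)=s/(1-s)$ for $0\le s\le1/2$ and $\alpha(s)=1$ for $s>1/2$. The final sampler $q$ makes up to $\lceil3000\ln m\rceil$ trials. In each trial, it draws $y\sim\bar q$ and accepts it with probability $\alpha(b(y))$. It returns the first accepted output. If none is accepted, it returns a sample from the chain.

\begin{proof}[Proof of Lemma \ref{lemma:main}]
There are $T_1+T_2+2=O(\log m)$ rounds. Since $M=O(m\log m)$, all the procedures above take expected polynomial time. We show that for every $x$,
\begin{equation}
\label{eq:conditional}
\TV(p,q)\le600\sqrt e .
\end{equation}
The lemma then follows from Jensen's inequality and (\ref{eq:e}). We may assume $600\sqrt e<1$.

Let $\beta=\miss_{60}(\bar q)$. Propositions \ref{prop:one} and \ref{prop:two} give
\begin{equation}
\label{eq:beta}
\beta\le27000\,(e_\I+e_\II).
\end{equation}
Define $\tilde p(y)=60\,\bar q(y)\,\alpha(b(y))$, $Z=\sum_y\tilde p(y)$ and $\Delta=\sum_y|\tilde p(y)-p(y)|$. The function $\alpha$ is $4$-Lipschitz, and
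\begin{equation}
\label{eq:min}
60\,\bar q(y)\,\alpha(\mu(y))=\min\{p(y),60\,\bar q(y)\}.
\end{equation}
Since $e_\III\ge\frac{60}{61}\sum_y\bar q(y)(b(y)-\mu(y))^2$, we obtain
\[
\Delta\le\beta+240\sum_y\bar q(y)\,|b(y)-\mu(y)|\le\sqrt\beta+242\sqrt{e_\III}.
\]
By (\ref{eq:beta}) and the Cauchy-Schwarz inequality,
\begin{equation}
\label{eq:Delta}
\Delta+\sqrt{e_\IV}\le\sqrt{27000+242^2+1}\,\sqrt{4e}\le586\sqrt e .
\end{equation}
In particular, $Z\ge1-\Delta>1/50$. Each trial is thus accepted with probability $Z/60>1/3000$, and the chain is used with probability at most $1/m$. An accepted output has distribution $\tilde p/Z$, and
\[
\TV(p,\tilde p/Z)\le\tfrac12\left(\Delta+|Z-1|\right)\le\Delta .
\]
By (\ref{eq:chain}) and convexity, $\TV(p,q)\le\Delta+\frac1m\cdot m\sqrt{e_\IV}$. Together with (\ref{eq:Delta}), this proves (\ref{eq:conditional}).
\end{proof}

For the logistic loss, the same reduction gives a linear bound on the squared Hellinger distance, which is more informative for rare events.

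\begin{proposition}
\label{prop:hellinger}
If $\ell$ is the logistic loss, then $\E_x\big[\|\sqrt{p_x}-\sqrt{q_x}\|_2^2\big]\le5\cdot10^5\,\Reg_\ell(f)$.
\end{proposition}

\begin{proof}
Fix $x$. Define $r_\I,\ldots,r_\IV$ and $r$ in the same way as $e_\I,\ldots,e_\IV$ and $e$, with the binary Kullback-Leibler divergence in place of the squared difference. Each is at least twice its counterpart, and $\E_x[r]=\Reg_\ell(f)$. If $600\sqrt e\ge1$, the squared distance is at most $2\le600^2r$.

Otherwise, we use the fact that the squared Hellinger distance is at most the Kullback-Leibler divergence. The function $s\mapsto\sqrt{\alpha(s^2)}$ is $\sqrt8$-Lipschitz, so (\ref{eq:min}) gives $\|\sqrt{\tilde p}-\sqrt p\|_2\le\sqrt\beta+\sqrt{488\,r_\III}$. Normalizing $\sqrt{\tilde p}$ at most doubles its distance from the unit vector $\sqrt p$. The chain has squared distance at most $m\,r_\IV$ and is used with probability at most $1/m$. By convexity and (\ref{eq:beta}),
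\[
\|\sqrt p-\sqrt q\|_2^2\le8\,(\beta+488\,r_\III)+r_\IV\le108000\cdot4r .\qedhere
\]
\end{proof}

\section{Lower bound on the number of rounds}
\label{sec:lower}

Stage I spends $O(\log m)$ rounds on locating the scale of $p(y)$. We now show that every reduction has to carry out a search of this kind. The result places no limit on computation, and it allows the final prediction to depend on the learned functions and on the metric in any way.

\begin{theorem}
\label{thm:lower}
Let $\Lambda=\lceil2\log_2(14m)\rceil$, and let $k\ge2$ and $T\ge1$ be integers with $5k^T\Lambda\le m$. Let $\ell$ be the squared-error or the logistic loss, and let $X$ be a single point. For every reduction with $T$ rounds, there are functions $f_1,\ldots,f_T$ and distributions $p,p'$ on $\{0,1\}^m$ such that:
\begin{enumerate}
\item Under both $p$ and $p'$, the regret of every round is at most $3/k$ for the squared-error loss, and at most $(5+3\ln k)/k$ for the logistic loss.
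\item $\TV(p,p')\ge0.99$. Moreover, for some instance-wise metric with scores in $\{0,1\}$, every randomized prediction has $\Psi$-regret at least $0.49$ under $p$ or under $p'$.
\end{enumerate}
\end{theorem}

Suppose that a reduction satisfies the bound of Lemma \ref{lemma:main} for the squared-error loss, with a factor $\kappa$ in place of $600$. Its sampler is at distance at least $0.49$ from $p$ or from $p'$, so $\kappa\ge0.49\sqrt{k/3}$. Taking the largest admissible $k$, we get
\[
\kappa\ge\frac14\left\lfloor\left(\frac m{5\Lambda}\right)^{1/T}\right\rfloor^{1/2}\qquad\text{whenever }\;5\cdot2^T\Lambda\le m .
\]
A constant $\kappa$ therefore requires $T=\Omega(\log m)$. The same conclusion follows for the logistic loss, and for the bound of Theorem \ref{thm:main}. For $T=1$ and the logistic loss, the factor is $\Omega(\sqrt m/\log m)$, which nearly matches the chain. This case covers chains in random orders, prediction of masked or corrupted labels, output codes, and contrastive estimation against a fixed noise distribution.

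In the proof, the learner answers as if the labels were uniform on a random set $S'$, while in fact they are uniform on a much smaller random subset $S$. We first show that a round notices this only through examples whose scale is roughly between $|S|$ and $|S'|$.

Consider one round, and let $W(y,v,z)$ be the probability that $y$ is converted into $(v,z)$. An omitted argument $z$ is summed over. For a nonempty set $S$, let $W_S$ be the average of $W(y,\cdot,\cdot)$ over $y\in S$. Let $\mu_S(v)=W_S(v,1)/W_S(v)$, with $\mu_S(v)=1/2$ if $W_S(v)=0$.

Fix a set $U$ and numbers $\tau_1<\tau_2$. For $y\in U$, call the pair $(y,v)$ \emph{low} if $W(y,v)\le\tau_1W_U(v)$, \emph{high} if $W(y,v)>\tau_2W_U(v)$, and \emph{middle} otherwise. Split $W=W^\lo+W^\md+W^\hi$ accordingly, and let $\omega=\|W^\md_U\|_1$ be the mass of the middle pairs.

\begin{proposition}
\label{prop:round}
Let $0<\xi<1$, and let $N,N'$ be integers with $1/\xi\le N\le N'\le|U|$, $\tau_1\le\xi N$ and $\tau_2\ge N'/\xi$. Let $S'$ be a uniformly random subset of $U$ of size $N'$, and $S$ a uniformly random subset of $S'$ of size $N$. Then
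\[
\sum_vW_S(v)\,|\mu_S(v)-\mu_{S'}(v)|\le2\omega+R
\]
for a random variable $R\ge0$ with $\E[R]\le7\sqrt\xi$.
\end{proposition}

\begin{proof}
For an array $Q(v,z)$, define
\[
\phi_v(Q)=\big|(1-\mu_{S'}(v))\,Q(v,1)-\mu_{S'}(v)\,Q(v,0)\big|,\qquad\phi(Q)=\sum_v\phi_v(Q).
\]
Each $\phi_v$ is a seminorm with $\phi_v(Q)\le|Q(v,0)|+|Q(v,1)|$ and $\phi_v(W_{S'})=0$. The quantity to be bounded is
\[
\phi(W_S)\le\phi(W_S^\lo)+\|W_S^\md\|_1+\phi(W_S^\hi).
\]

We begin with the high part. For $y\in S$, the identity $\phi_v(W_{S'})=0$ implies
\[
\phi_v(W(y,\cdot,\cdot))\le\sum_{y'\in S'\setminus\{y\}}W(y',v).
\]
Given $y\in S$, any other element of $U$ lies in $S'$ with probability at most $N'/|U|$. The right-hand side thus has conditional expectation at most $N'W_U(v)$, which is at most $\xi W(y,v)$ if $(y,v)$ is high. Summing over such $v$ and averaging over $y\in S$ gives $\E[\phi(W_S^\hi)]\le\xi$.

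For the low part, let $B$ be the set of features $v$ that form a high pair with some element of $S'$. For each $v$, at most a fraction $1/\tau_2$ of $U$ forms a high pair with it. Hence $\Pr(v\in B)\le N'/\tau_2\le\xi$, and $W_U(B)=\sum_{v\in B}W_U(v)$ has expectation at most $\xi$. For $v\in B$, we use $\phi_v(W_U^\lo)\le W_U(v)$. For $v\notin B$, we use
\[
\phi_v(W_U^\lo)=\phi_v(W_U^\lo-W_{S'})=\phi_v(W_U^\lo-W_{S'}^\lo-W_{S'}^\md).
\]
It follows that
\[
\phi(W_S^\lo)\le\|W_S^\lo-W_U^\lo\|_1+\|W_{S'}^\lo-W_U^\lo\|_1+\|W_{S'}^\md\|_1+W_U(B).
\]

The variance of a sample mean is no larger without replacement than with replacement. The average of $W^\lo(y,v,z)^2$ over $U$ is at most $\tau_1W_U(v)^2$, so
\[
\E\big|W_S^\lo(v,z)-W_U^\lo(v,z)\big|\le\sqrt{\tau_1/N}\;W_U(v)\le\sqrt\xi\;W_U(v).
\]
Thus $\E\|W_S^\lo-W_U^\lo\|_1\le2\sqrt\xi$, and the same holds for $S'$. Finally, $\|W_S^\md\|_1$ and $\|W_{S'}^\md\|_1$ are sample means of numbers in $[0,1]$ with population mean $\omega$. Each has expected absolute deviation at most $1/(2\sqrt N)\le\sqrt\xi/2$. Collecting all terms other than $2\omega$ into $R$, we get $\E[R]\le2\xi+4\sqrt\xi+\sqrt\xi\le7\sqrt\xi$.
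\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $\xi=2^{-\Lambda}$, so that $\sqrt\xi\le1/(14m)$. Define $d_T=1$ and $d_{t-1}=k(d_t+2)$. Then
\[
d_0=k^T+2(k+\cdots+k^T)\le5k^T\le m/\Lambda .
\]
For $0\le i\le d_0$, let $N_i=2^{m-i\Lambda}$. Let $S_0=\{0,1\}^m$, and let $S_i$ be a uniformly random subset of $S_{i-1}$ of size $N_i$. We construct nested intervals of indices $I_t=[a_t,a_t+d_t]$, starting from $a_0=0$. By the end of round $t$, the construction will have looked only at the sets $S_0,\ldots,S_{a_t}$.

In round $t$, the functions $f_1,\ldots,f_{t-1}$ determine $W$. Take $U=S_{a_{t-1}}$. Divide $I_{t-1}$ into $k$ consecutive intervals $[a,a']$ of length $d_t+2$, which overlap only at their endpoints. To each of them assign the thresholds $\tau_1=N_{a'}$ and $\tau_2=N_a$. A pair $(y,v)$ is middle for at most one of these intervals, so one of them has $\omega\le1/k$. Choose the first such interval and set $I_t=[a+1,a'-1]$. Write $\nu_t=\mu_{S_{a_t}}$, and choose $f_t$ so that
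\[
b_t=\nu_t\quad\text{(squared-error loss)},\qquad b_t=\frac{\nu_t+1/k}{1+2/k}\quad\text{(logistic loss)}.
\]

Condition on the sets seen before round $t$. They determine $W$, $U$ and $I_t$, while the later sets are uniformly random nested subsets of $U$. For each $i\in I_t$, Proposition \ref{prop:round} applies with $S'=S_{a_t}$ and $S=S_i$. By Markov's inequality,
\begin{equation}
\label{eq:fooled}
\sum_vW_{S_i}(v)\,|\mu_{S_i}(v)-\nu_t(v)|\le\frac3k
\end{equation}
fails with probability at most $7k\sqrt\xi$. The number of pairs $(t,i)$ is $\sum_{t=1}^T(d_t+1)\le\sum_{t\ge1}d_0k^{-t}\le2d_0/k$. Since $14\,d_0\sqrt\xi<1$, there is an outcome for which (\ref{eq:fooled}) holds for all $t$ and all $i\in I_t$. Fix it, and let $p$ and $p'$ be uniform on $S_{a_T+1}$ and $S_{a_T}$, respectively. Both indices belong to every $I_t$.

For the squared-error loss, the first claim follows from (\ref{eq:fooled}), because $(\mu-\nu)^2\le|\mu-\nu|$ for $\mu,\nu\in[0,1]$. For the logistic loss, note that for $1/k\le s'<s\le1$,
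\[
s\ln\frac s{s'}=s'\ln\frac s{s'}+(s-s')\ln\frac s{s'}\le(s-s')(1+\ln k).
\]
The binary Kullback-Leibler divergence between $\mu$ and $(\nu+1/k)/(1+2/k)$ is therefore at most $2/k+|\mu-\nu|(1+\ln k)$. Averaging this with (\ref{eq:fooled}) gives the bound $(5+3\ln k)/k$.

For the second claim, $\TV(p,p')=1-\xi\ge0.99$. Take $\A=\{0,1\}$, and give the prediction $a$ score $1$ if $a=\assert{y\in S_{a_T+1}}$ and score $0$ otherwise. Predicting $1$ with probability $\pi$ has regret $1-\pi$ under $p$ and $\pi(1-2\xi)$ under $p'$. The larger of the two is at least $(1-2\xi)/2\ge0.49$.
\end{proof}

\section{Summary}
\label{sec:summary}

We have shown that the surrogate regret bound of binary classification extends, up to an absolute constant, to outputs of any length. A single polynomial-time reduction estimates the joint distribution of the labels in total variation, and so serves all bounded instance-wise metrics and all linear-fractional metrics. It relies on sequential training: $\Theta(\log m)$ rounds are necessary and sufficient to prevent the binary errors from accumulating, and with one round the classifier chain with logistic loss is nearly optimal. We have not determined the best constant or the best running time. It also remains open whether the hashing stage can be replaced by binary problems better suited to standard learners.

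\end{document}
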